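# Hit-Only Caching Attains the Full-Information Regret Rate for Oblivious Requests and Long Horizons

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cache that stores $\gamma$ out of $M$ location mappings may have to learn from its own hits alone. We ask whether this is slower than learning from every request. For any request sequence that is fixed in advance and has total gain at most a known $Q$, we construct a policy with expected regret $O(\sqrt{\gamma Q}+M\ln^{23}(3MT))$ over $T$ rounds, for every cache size. Suppose that each round has at most $s$ requests, for distinct mappings, that $s\le\gamma\le M/2$, and that $\gamma sT\ge M^2\ln^{46}(3MT)$. The minimax regret is then $\Theta(\sqrt{\gamma sT})$. This is the full-information rate, and it contains no factor depending on $M$, not even a logarithm. The upper bound also covers a fixed number of known storage costs and centrally controlled networks with a fixed number of caches. If only the number of hits is observed, the regret is instead $\Omega(\sqrt{MT})$ for $2\le\gamma\le M/2$ and large $T$. The constants of the construction are large, so the results concern rates rather than implementation.**

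***Index Terms*—Online caching, Sparse bandits, Multiple plays, Minimax regret, Location management.**

## I. Introduction

A satellite can answer a location query quickly if it stores the relevant identifier-to-address mapping. The catalog is large, the storage is small, and few mappings are requested at any one time. He *et al.* [1] modeled this task as a sparse bandit problem with multiple plays, in which only the cached mappings produce feedback. Building on [2], they proved a logarithmic regret bound whose leading term involves the popular mappings rather than the whole catalog. Their bound needs stationary popularity, positive gaps and a known number of popular mappings. Hit-only caching with stationary requests was also studied in [3].

The coverage of a satellite keeps changing, so stationarity is hard to justify. This leaves the question that motivates [1] unanswered for general requests: *can a cache that sees only its hits learn at a rate independent of the catalog size?*

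When every request is visible and one arrives per round, the minimax regret is $\Theta(\sqrt{\gamma T})$ [4], [5]. With feedback from cached mappings only, the general semi-bandit bound is $O(\sqrt{\gamma MT})$ [6].

Sparsity narrows this gap. For one play and $s$ nonzero gains per round, Kwon and Perchet [7] gave the lower bound $\Omega(\sqrt{sT})$ and left the optimal rate open. The authors of [8] obtained $O(\sqrt{sT\ln M}+M\ln T)$, and the leading term was refined to $\sqrt{sT\ln(M/s)}$ in [9]. For multiple plays, the contextual result of [10] gives $\widetilde O(P+\sqrt{s\gamma T\ln P})$ against $P$ policies, where $P=\binom M\gamma$ for caching. All these leading terms grow with $M$. We remove that growth. Our additive term is larger than that of [8], and [8], [9] allow signed rewards, so the improvement is for nonnegative gains and long horizons.

Our contributions are the following.

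1) For request sequences fixed in advance with total gain at most a known $Q$, we prove a regret bound with leading term $O(\sqrt{\gamma Q})$ for every $\gamma$. It includes the net reward of [1] and fixed networks of caches.
2) We construct a single-play routine whose expected *maximum* regret has a leading term independent of the number of arms. We then reduce multiple plays to this routine by hashing, losing only a constant factor in the leading term.
3) We show that the resulting rate is optimal for long horizons. We also show that it is unattainable from aggregate hit counts when $\gamma\ge2$.

Several ingredients come from earlier work. The routine uses sample-and-hold counting [11], the simultaneous decrement of Misra and Gries [12], and exponential weights [13]. Its layers resemble online boosting [14]. The reduction separates mappings by random prefixes, as in tree-based collision resolution [15]. It combines learners by restarts and bonuses, as in corralling [16], [17], using the hybrid regularizer of [8].

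Sections II and III give the model and the problem. Section IV presents the policy and its analysis, Section V gives the lower bounds, and Section VI concludes.

## II. System Overview

### A. System model

There are $M$ mappings, $T\ge2$ rounds and $J$ *placement types*. A known set of pairs $(i,y)$ specifies which mappings $i$ may be stored with which types $y$.

A *placement* is a set of admissible pairs with distinct mappings whose vector of type counts lies in a known set $\mathcal C\subset\mathbb N^J$. The set $\mathcal C$ is closed downward and contains the unit vectors. Let $\gamma\le M$ be the largest total count in $\mathcal C$, and let $\gamma_y$ be the largest count of type $y$.

In round $t$, a placed pair $(i,y)$ earns a gain $g_{t,(i,y)}\in[0,1]$ and pays a known cost $c_y\in[0,1]$. The policy observes the gains of its placed pairs and nothing else. The gains are *oblivious*: they are arbitrary, but fixed before play begins. Their *mass* is $\sum_t\|g_t\|_1$.

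### B. Three instances

- **One cache.** Take $J=1$ and $c_1=0$, with gain one for each requested mapping. With at most $s$ requested mappings per round, the mass is at most $sT$.
- **The model of [1].** Take $J=2$. Each mapping has one admissible type, intra-domain or inter-domain, and each type has its own fetching cost. Rewards are rescaled to $[0,1]$.
- **A network of $d$ caches.** The type of a mapping is the nonempty set of caches holding it, and $\mathcal C$ encodes the positive capacities. A request earns one if a cache reachable by its user holds the mapping. A central controller sees all hits. With one request per round, the mass is at most $2^dT$.

## III. Problem Formulation

### A. Regret

Let $\mathrm{OPT}\ge0$ be the total net reward of the best fixed placement in hindsight. The regret $Reg(T)$ is $\mathrm{OPT}$ minus the expected net reward of the policy.

Throughout, $\ell=\ln(3MT)$ and $z_+=\max\{z,0\}$. Constants in $O(\cdot)$ are absolute, and those in $O_J(\cdot)$ depend only on $J$.

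### B. Problem analysis

An entropic regularizer over the catalog pays about $\ln(M/\gamma)$ for each mapping of the best placement. A random hash separates those mappings using only $\log_2\gamma+O(1)$ bits each on average. Choosing among hash cells therefore costs a constant per mapping. What remains is to choose *one* mapping inside each cell without paying a logarithm.

Suppose that an arm gains a lead of order $n$ over a baseline policy. Its lead then crosses about $n$ levels for the last time. Probing each arm at rate $1/n$ catches one such crossing with constant probability, however many arms there are.

The difficulty is that many arms may be caught at once, while only a few can be followed. Catching the right arm must not itself trigger the eviction of that arm. We resolve this by letting a small random panel decide the evictions.

### C. The single-play problem

There are $m\le M$ arms with fixed gains $g_t\in[0,1]^m$. The learner draws $I_t$ from a distribution $x_t$ and sees a fresh Bernoulli bit of mean $g_{t,I_t}$.

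A *baseline* is a fixed sequence of distributions $q_t$, each revealed before its round. Put $b_t=\langle q_t,g_t\rangle$. Let $G_i(t)$ and $B(t)$ be the cumulative gains of arm $i$ and of the baseline, and let
$$\Lambda(t)=\max\{B(t),\max_iG_i(t)\}.$$

Given $n>0$, set $H=1000n$ and $\lambda_j=60H2^j$. An *$(n,\kappa)$-schedule* consists of nondecreasing phase indices $j(t)\ge0$ and sets $A_t$ of *awake* arms. It is fixed in advance, revealed round by round, and satisfies:

- **(S1)** $\Lambda(t)\le\lambda_{j(t)}$.
- **(S2)** $A_t$ contains every arm with $G_i(t)\ge\Lambda(t)-2H$.
- **(S3)** $\sum_jk_j\lambda_j\le n^2/\kappa$. The sum is over the phases that occur, and $k_j-1$ is the number of arms ever awake in phase $j$.

## IV. Hit-Only Learning of the Placement

### A. Improving a baseline

Assume $\kappa\ge\kappa_0$, a sufficiently large absolute constant. In phase $j$, dropping the subscript when it is clear, define
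$$K=\frac{n^2}{\lambda_j},\quad N=\lceil K^{3/4}\rceil,\quad p=\frac1{12N},\quad \chi=\Big\lceil\frac nK\Big\rceil,\quad \varepsilon=K^{-1/16},\quad \theta=\frac{K^{7/8}}n .$$
By (S3), $\kappa k_j\le K\le n/60000$. Since $K$ decreases geometrically in $j$,
$$\sum_j\varepsilon_j\le24\kappa^{-1/16}\le\frac14,\qquad 61\theta\le1,\qquad \max\Big\{\frac\chi p,\ \frac{\lceil3pH\rceil}{\varepsilon},\ \frac{\ln 2K}{\theta p}\Big\}\le\varepsilon n. \tag{1}$$

There are registers $0,\dots,2N$. An occupied register holds an arm and an integer counter. It is emptied when the counter reaches zero.

Occupants of registers $1,\dots,N$ are called *scouts*. Registers $N+1,\dots,2N$ serve a *shortlist*, initially empty, whose entries are arms with credits, ordered from oldest to newest. Register 0 stays empty and is used only in the analysis.

**Algorithm 1: The improver**

1. *Start of a phase.* Empty all registers. Delete the entries with credit below $\varepsilon n$. Put the $k$-th remaining entry in register $N+k$ with counter $\lceil3pH\rceil$. Its *rise* is the change in this counter divided by $p$. Create $\lfloor2K\rfloor$ accounts $W_o=0$ and assign one to each entry. Draw a *panel* of $\lceil K^{1/4}\rceil$ independent uniform elements of $\{1,\dots,N\}$.
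2. *Play.* Draw a ticket. Each of $(a,+)$ and $(a,-)$, for $0\le a\le2N$, has probability $p$, and otherwise the ticket is blank. Independently draw a *mark*, which equals each awake arm with probability $1/n$ and is otherwise absent.
   - If $a$ is occupied, $(a,+)$ plays its arm and adds the bit to its counter. The ticket $(a,-)$ plays from $q_t$ and subtracts the bit. The occupant's account, if it has one, changes by the same amount.
   - If $1\le a\le N$ is empty and a mark is present, $(a,+)$ plays the mark. If the bit is one, that arm is installed in $a$ as a *young* scout with counter 1.
   - The blank ticket gives extra probability $p$ to the arm of each young scout. It gives extra probability $\pi_o/4$ to the arm of each occupant with an account $o$, where $\pi_o=e^{\theta W_o}/\sum_{o'}e^{\theta W_{o'}}$. These plays cause no update.
   - In all remaining cases, play from $q_t$ without an update.
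3. *Maturity.* A young scout whose counter reaches $\chi$ becomes *mature* for the rest of its life. The first $\lfloor K\rfloor$ scouts to mature in the phase receive unused accounts.
4. *Levy.* If at least $1/4$ of the panel positions hold mature scouts, subtract 1 from every mature scout's counter. Repeat this subtraction until at most $1/8$ of the positions hold mature scouts, then draw a new panel. Each repetition is one *unit of rent*. Accounts are unaffected.
5. *Stop test.* Let $V_j$ be the largest scout counter divided by $p$, and let $V'_j$ be the largest rise. Each is zero if there is no positive value, and both keep their final values after phase $j$. If $S=\sum_j(V_j+V'_j)\ge n$, freeze the state and follow the baseline forever.
6. *End of a phase.* If the entries have rises $r_1,r_2,\dots$, add $(r_k-\max\{0,r_1,\dots,r_{k-1}\})_+$ to the credit of entry $k$. Then append the arm of a scout with the largest counter, if there is one, with credit $V_j$.

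Steps 2–5 are performed in every round. The blank ticket has probability at least $1/2$, which covers its extra plays. The credits granted in phase $j$ sum to $V_j+V'_j$, so fewer than $1/\varepsilon$ entries survive Step 1.

The *income* $\Gamma(t)$ is the total subtracted from counters by levies, plus $\chi$ for each maturation. The improver has *succeeded by $t$* if it has stopped by then or $\Gamma(t)\ge n$.

### B. From one play to many

Stacking improvers gives a single-play routine with a parameter $\nu$, which may halt. It is constructed in Appendix C. Its guarantee is Lemma 3 below, with a constant $C_0\ge1$. Put $C_3=12C_0$.

Give each mapping an independent string of fair bits, and let $h_*=\lceil\log_2M\rceil$. For $h<h_*$, the *cells* of level $h$ group mappings by their first $\lceil\log_2\gamma\rceil+h$ bits. The cells of level $h_*$ are singletons. Level $h$ has at most $2\gamma2^h$ cells.

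A *bucket* $v$ consists of a level $h$, a cell of that level and a type $y$. Its arms are the $m_v$ admissible pairs of that cell and type, and its cost is $c_v=c_y$. Buckets without arms are omitted.

A set of buckets is *feasible* if their cells are disjoint and their type counts lie in $\mathcal C$. Choosing one arm from each bucket of a feasible set gives a placement. Let $\mathcal P$ be the convex hull of the indicator vectors of feasible sets.

For $0<\eta\le1/8$, define
$$w_{1,v}=\frac{\gamma_y}{4J\gamma2^h(h+1)^4},\qquad \eta_v=\frac\eta{(h+1)^2},\qquad \beta_v=C_3m_v\ell^{18},$$
$$\psi_v(w)=\frac{w\ln w}{\eta_v}-\beta_v\ln w,\qquad \varphi_v(w)=w^2\psi_v''(w)=\frac w{\eta_v}+\beta_v .$$
For fixed $(h,y)$, the vector equal to $\gamma_y/(2\gamma2^h)$ on the corresponding buckets and zero elsewhere lies in $\mathcal P$. Mixing these vectors with zero shows that $w_1\in\mathcal P$.

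Let $\mathcal P_T=(1-1/T)\mathcal P+w_1/T$, and let $D_\psi$ be the Bregman divergence of $\sum_v\psi_v$.

**Algorithm 2: The placement policy**

Give each bucket the feedback rate $f_v=w_{1,v}$. In round $t$:

1. If the routine of $v$ halted in the previous round, double $f_v$. Then halve $f_v$ while $f_v>w_{t,v}$. Set the bonus $z_{t,v}=\frac14\sum_f\varphi_v(f)/f$, summing over the values $f$ just halved.
2. If $t=1$ or any doubling or halving occurred, start a fresh routine for $v$ with $\nu=\varphi_v(f_v)/C_3$.
3. Each routine proposes an arm $I_{t,v}$. Independently draw a feasible set with marginals $w_t$, and place the proposals of its buckets.
4. Give each selected routine a bit of mean $f_vg_{t,I_{t,v}}/w_{t,v}$. Give the others the bit zero.
5. Set $\hat r_{t,v}=g_{t,I_{t,v}}\mathbf 1\{v\text{ selected}\}/w_{t,v}-c_v$ and
$$w_{t+1}=\arg\max_{w\in\mathcal P_T}\ \langle w,\hat r_t+z_t\rangle-D_\psi(w,w_t).$$

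### C. Performance analysis

The first two lemmas concern Algorithm 1 with an $(n,\kappa)$-schedule and $\kappa\ge\kappa_0$. Write $\Pi(t)=\sum_{t'\le t}\langle x_{t'}-q_{t'},g_{t'}\rangle$ for its profit over the baseline.

**Lemma 1.** *For every $u\ge0$, with probability at least $1-3e^{-u}$, all $t$ satisfy*
$$\Pi(t)\ge\frac n{16}\mathbf 1\{\text{success by }t\}-50n\kappa^{-1/16}-3un\kappa^{-1/8}.$$

*Proof.* See Appendix A. □

**Lemma 2.** *Suppose that $\max_iG_i(t)-B(t)$ reaches $H$, first in round $t^*$. Then the improver succeeds by $t^*$ with probability at least $3/4$.*

*Proof.* See Appendix B. □

Thus the improver loses little, and it usually recovers $n/16$ from a baseline whose regret reaches $H$. Repeating it gives the single-play guarantee.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. For $m\le M$ and $\nu\ge m\ell^{18}$, there is a single-play routine, which may halt at the end of a round, such that on every fixed sequence of at most $T$ rounds:*

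*(a) every arm $i$ satisfies $\mathbb E\max_t\sum_{t'\le t}(g_{t',i}-\langle x_{t'},g_{t'}\rangle)\le C_0\nu$, where $t\ge0$ ranges up to the last round played;*

*(b) the probability of halting while the mass so far is below $\nu^2$ is at most $e^{-2\ell}$.*

*Proof.* See Appendix C. □

**Theorem 1.** *Let the gains be oblivious, with mass at most a known $Q>0$. Algorithm 2 with $\eta=\min\{1/8,\sqrt{\gamma/Q}\}$ satisfies*
$$Reg(T)=O_J\big(\sqrt{\gamma Q}+M\ell^{23}\big).$$

*Proof.* We condition on the hash until Step 4. The lifetime of one routine is called an *epoch*.

Given the past and the routine's proposal, its bit has mean $f_vg_{t,I_{t,v}}$. Hence, given the start of an epoch, the routine has the law of Lemma 3 on the fixed sequence $f_vg$. If it is interrupted, we continue it fictitiously on that sequence.

*Step 1: mirror ascent.* At $w=w_{t,v}$, define the convex function
$$\Xi(r)=\sup_{w'>0}\{rw'-D_{\psi_v}(w',w)\}.$$
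We use the inequality
$$\psi_v'(2f)-\psi_v'(f)\ge\varphi_v(f)/(2f). \tag{2}$$

Since $\beta_v\ge4$, we have $2\hat r_{t,v}\le\varphi_v(w)/(2w)$. By (2), the maximizer defining $\Xi(2\hat r_{t,v})$ is at most $2w$. On $(0,2w]$ we have $\psi_v''\ge\psi_v''(w)/4\ge1/(4\eta_vw)$. Therefore
$$\tfrac12\Xi(2\hat r_{t,v})\le w\hat r_{t,v}+4\eta_vw\hat r_{t,v}^2 .$$

Suppose that the values $f,f/2,\dots,f/2^{k-1}$ were halved in this round, so that $f/2^k\le w<f/2^{k-1}$. By (2), $2z_{t,v}\le\psi'_v(2f)-\psi'_v(w)$. Hence
$$\tfrac12\Xi(2z_{t,v})\le\tfrac12\int_w^{2f}w'\psi''_v(w')\,dw'\le\sum_{i=0}^{k-1}\varphi_v(f/2^i).$$

Let $\mathcal H$ be the sum of $\varphi_v(f)$ over all halvings, and let $\mathrm{Cost}$ be the total storage cost paid. The three-point inequality for Bregman divergences bounds $\langle u,\hat r_t+z_t\rangle$, for $u\in\mathcal P_T$, by
$$D_\psi(u,w_t)-D_\psi(u,w_{t+1})+\sum_v\Xi(\hat r_{t,v}+z_{t,v}).$$

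Given the proposals, $\mathbb E[w\hat r_{t,v}^2]\le g_{t,I_{t,v}}+c_vw$. Each pair lies in one bucket per level, and $\sum_h(h+1)^{-2}\le2$. Convexity of $\Xi$ now gives
$$\mathbb E\sum_t\langle u,\hat r_t+z_t\rangle\le\mathbb E[\text{net reward}]+D_\psi(u,w_1)+8\eta Q+4\eta\,\mathbb E\,\mathrm{Cost}+\mathbb E\mathcal H. \tag{3}$$

*Step 2: the price of halvings.* A value $f$ is halved at most $\mathbf 1\{f\le w_{1,v}\}$ more times than it is reached by doubling. Every halved value exceeds $w_{1,v}/T$. The unmatched halvings of $v$ therefore contribute at most $2w_{1,v}/\eta_v+\beta_v(1+\log_2T)$.

Every other halving is charged to an epoch that halted at some rate $f$, at a price $\varphi_v(2f)\le2\varphi_v(f)$. Outside the event in Lemma 3(b), the bucket's mass during that epoch is at least $\nu^2/f=\varphi_v(f)^2/(C_3^2f)$. The price is then at most $2C_3^2\eta_v$ times this mass. The exceptional events contribute at most $2Te^{-2\ell}\sum_v\varphi_v(1)$ in expectation.

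There are at most $JM(h_*+1)$ buckets. Moreover, $\sum_vw_{1,v}/\eta_v\le\gamma/\eta$ and $\sum_v\beta_v=O_J(M\ell^{19})$. Hence
$$\mathbb E\mathcal H=O_J(\gamma/\eta+\eta Q+M\ell^{20}). \tag{4}$$

*Step 3: bonuses pay for restarts.* By Lemma 3(a), an epoch of rate $f$ has expected regret at most $C_0\nu/f=\varphi_v(f)/(12f)$ against any arm of $v$, measured in the original gains. The maximum in that lemma makes this true however the epoch ends.

If the epoch's rate was last set by a halving, $\varphi_v(f)/f$ is at most 8 times the bonus of that halving. Each doubling into $f$, except possibly one when $f>w_{1,v}$, can be matched with a halving of $f$, whose bonus is $\varphi_v(f)/(4f)$. Consequently
$$\sum_{\text{epochs of }v}\frac{\varphi_v(f)}f\le12\sum_tz_{t,v}+2\Theta_v,\qquad \Theta_v=\frac{1+\log_2(1/w_{1,v})}{\eta_v}+\frac{\beta_v}{w_{1,v}} .$$
Thus every arm $(i,y)$ of $v$ satisfies
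$$\mathbb E\sum_t(\hat r_{t,v}+z_{t,v})\ge\sum_t(g_{t,(i,y)}-c_y)-\Theta_v. \tag{5}$$

*Step 4: the comparator.* For each pair $(i,y)$ of an optimal placement, let $h(i)$ be the first level whose cell separates $i$ from the other mappings of that placement. Let $v(i)$ be the corresponding bucket of type $y$. Any two cells are nested or disjoint, so these buckets form a feasible set.

Let $u^*$ be the indicator vector of this set, and take $u=(1-1/T)u^*+w_1/T$. By (5), the left side of (3) is at least $\mathrm{OPT}-\sum_i\Theta_{v(i)}-2\gamma$. Directly from the definition of $\psi_v$,
$$D_\psi(u,w_1)\le\sum_v\Big(\frac{w_{1,v}}{\eta_v}+\beta_v\ln T\Big)+\sum_i\Theta_{v(i)} .$$

Now average over the hash. We have $\mathbb P\{h(i)\ge h\}\le2^{1-h}$. The strings of mappings outside the placement are independent of $h(i)$, so
$$\mathbb E[m_{v(i)}\mid h(i)=h]\le1+M/(\gamma2^h).$$
At most $\gamma_y$ pairs have type $y$, and $\gamma_y\ln(\gamma/\gamma_y)\le\gamma$. Therefore
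$$\mathbb E\sum_i\Theta_{v(i)}=O_J\Big(\frac\gamma\eta\sum_h\frac{(h+1)^3}{2^h}+\ell^{18}\sum_{h\le h_*}(h+1)^4\Big(\gamma+\frac M{2^h}\Big)\Big)=O_J\Big(\frac\gamma\eta+M\ell^{23}\Big).$$

Finally, the gross gain is at most $Q$ and $\mathrm{OPT}\ge0$, so $\mathbb E\,\mathrm{Cost}\le Q+Reg(T)$. Since $4\eta\le1/2$, (3) and (4) give
$$Reg(T)=O_J(\gamma/\eta+\eta Q+M\ell^{23}).$$
Substituting $\eta$ completes the proof. □

## V. Lower Bounds and Discussions

### A. Lower bounds

Part (a) below is the pairing argument of [5], extended to $s$ requests. Part (b) concerns aggregate feedback, which was raised for sparse rewards in [10].

**Theorem 2.** *Consider one cache with $\gamma\le M/2$, binary gains and no cost.*

*(a) If $1\le s\le\gamma$ and $sT\ge2\gamma$, every policy has regret at least $\sqrt{\gamma sT}/6$ on some sequence with $s$ requests per round, even if it sees all requests.*

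*(b) If $\gamma\ge2$ and $T\ge4096\gamma^4M^3$, every policy that sees only its number of hits in each round has regret at least $\sqrt{MT}/30$ on some sequence with at most one request per round.*

*Proof.* See Appendix D. □

**Corollary 1.** *For oblivious requests and hit-only feedback, the following hold.*

*(a) For one cache with at most $s$ requested mappings per round, $1\le s\le\gamma\le M/2$ and $\gamma sT\ge M^2\ell^{46}$, the minimax regret is $\Theta(\sqrt{\gamma sT})$.*

*(b) Consider a centrally controlled network of $d$ caches, each reachable by some user, with total capacity $\gamma\le M/2$ and one request per round. If $\gamma T\ge M^2\ell^{46}$, the minimax regret is $\Theta_d(\sqrt{\gamma T})$.*

*Both rates are the same under full information.*

*Proof.* The upper bounds follow from Theorem 1 and Section II-B. The lower bounds follow from Theorem 2(a). For (b), let all requests come from a user who reaches the largest cache. That user's caches act as one cache of size between $\gamma/d$ and $\gamma$. □

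### B. Discussions

Some dependence on $M$ is unavoidable at short horizons, since finding a single repeatedly requested mapping takes $\Omega(M/\gamma)$ rounds in expectation. We have not optimized the exponent 23, and we do not determine the best additive term.

The constant in Corollary 1(b) grows exponentially with $d$ in our analysis. We make no claim of computational efficiency. Lemma 2 changes the learner's randomness while holding the gains fixed, so the proof does not cover requests that react to the cache.

## VI. Conclusions

For oblivious requests and long horizons, a cache that sees only its own hits has the same minimax regret, up to a constant factor, as a cache that sees every request. Under the conditions of Corollary 1, this holds for every cache size and for fixed networks of caches. The catalog-independent leading term sought in [1] thus needs neither stationary popularity nor a known number of popular mappings. For caches of size at least two, it does need more feedback than the total hit count.

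## APPENDIX

### A. Proof of Lemma 1

We use a standard martingale bound. It follows from $e^y\le1+y+y^2$ for $|y|\le1$ and the maximal inequality for nonnegative supermartingales.

**Lemma 4.** *Let $X_t$ be adapted, with conditional means $\bar X_t$ and conditional second moments $v_t$. If $\vartheta>0$ and $\vartheta|X_t|\le1$, then with probability at least $1-2e^{-u}$, all $t$ satisfy*
$$\Big|\sum_{t'\le t}(X_{t'}-\bar X_{t'})\Big|\le\vartheta\sum_{t'\le t}v_{t'}+u/\vartheta .$$

In phase $j$, let $\Phi=(\theta p)^{-1}\ln\sum_oe^{\theta W_o}$. Define $\Psi_j(t)$ as the sum of two quantities:

- the changes made by tickets to counters of occupied registers in that phase up to $t$, with the changes of young scouts counted twice and installations not counted;
- one quarter of the change in $\Phi$.

*A pathwise bound.* Let $\iota_j$ be the number of installations in the phase so far, and let $\Gamma_j$ be its income.

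Counted once, the scouts' changes equal their current counters plus the rent collected, minus $\iota_j$. In the second count, each scout contributes at least $-1$, and exactly $\chi-1$ if it matured. The scouts thus contribute at least $\Gamma_j-2\iota_j$. The shortlist contributes at least $-\varepsilon n$ by (1).

By (1), the change in $\Phi$ is at least $\max_oW_o/p-\varepsilon n$. The maximum is nonnegative because some account is unused. If $\Gamma(t)<n$, fewer than $K$ scouts have matured in the phase, so each has an account. In that case
$$\max_oW_o/p\ge\max\{V_j-\chi/p,\ V_j'\}.$$
Hence
$$\Psi_j\ge\Gamma_j+\tfrac18(V_j+V'_j)\mathbf 1\{\Gamma(t)<n\}-2\iota_j-2\varepsilon_jn .$$
Since $1\le1+61\theta_j\le2$, summing gives
$$\sum_j\frac{\Psi_j(t)}{1+61\theta_j}\ge\frac n{16}\mathbf 1\{\text{success by }t\}-2\sum_j\iota_j-48n\kappa^{-1/16}. \tag{6}$$

*Comparison with the profit.* For an occupied register $a$, let $g_a$ be the current gain of its arm. Let $\sigma_a$ be $p$ plus its extra probability under the blank ticket. Then $\sum_a\sigma_a\le1$. Marks are played with probability at most $k_j/n$, so
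$$\langle x_t-q_t,g_t\rangle\ge\sum_a\sigma_a(g_a-b_t)-k_jb_t/n. \tag{7}$$

A ticket changes the counter of $a$ by $\zeta=1$ with probability $pg_a$, and by $\zeta=-1$ with probability $pb_t$. Such a change raises $\Psi_j$ by at most $(\sigma_a/p)(\zeta+\theta)$.

Put $\vartheta=\kappa^{1/8}/n$ and $\vartheta'=\vartheta/(1+61\theta)$. Since $\vartheta/p\le15\theta$, the number $y=\vartheta'(\sigma_a/p)(\zeta+\theta)$ satisfies $|y|\le1$ and $y^2\le60\theta\vartheta'\sigma_a/p$. Given the past, it follows that
$$\mathbb Ee^{\vartheta'\Delta\Psi_j}\le1+\vartheta'\sum_a\sigma_a\big[g_a-b_t+61\theta(g_a+b_t)\big]\le\exp\Big(\vartheta\Big[\sum_a\sigma_a(g_a-b_t)+122\theta b_t\Big]\Big).$$

By (7), (S1) and the maximal inequality, with probability at least $1-e^{-u}$, the left side of (6) is always at most
$$\Pi(t)+\sum_j(122\theta_j+k_j/n)\lambda_j+u/\vartheta=\Pi(t)+O(n\kappa^{-1/8})+un\kappa^{-1/8}.$$

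The conditional probabilities of installation sum to at most $\sum_jk_j\lambda_j/n\le n/\kappa$. Lemma 4 with $\vartheta=1$ gives $\sum_j\iota_j\le2n/\kappa+u$ with probability at least $1-2e^{-u}$. Combining these bounds with (6) proves the lemma for large $\kappa_0$.

### B. Proof of Lemma 2

Draw independently in advance all tickets, marks and panels. Also draw, for each round, one bit for every arm and one baseline bit of mean $b_t$. The evolution of the state is a deterministic function of these draws.

We will modify each typical unsuccessful outcome in many ways, and show that every resulting outcome arises from at most three choices of modification. This will force unsuccessful outcomes to be rare.

Choose $i$ such that $Z(t)=G_i(t)-B(t)$ has $Z(t^*)\ge H$. Let $t_0$ be the last time before $t^*$ with $Z(t_0)\le0$. Then $-1<Z<H+1$ on $[t_0,t^*]$. On $(t_0,t^*]$ we have $G_i(t)\ge\Lambda(t)-H-1$, so $i$ is awake by (S2).

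Renumber the phases meeting $(t_0,t^*]$ as $1,\dots,j_*$, with portions $(t_{j-1},t_j]$. Put
$$\Delta_j=Z(t_j)-Z(t_{j-1}),\qquad A=\sum_j(\Delta_j)_+\ge H .$$

*Step 1: sampling noise.* For each register $a$, define a walk $X_a$ within the phase. It adds the bit of arm $i$ on ticket $(a,+)$ and subtracts the baseline bit on ticket $(a,-)$, whatever the register holds.

Its increments have means $p(g_{t,i}-b_t)$, and their second moments sum to at most $2p\lambda_j$. Apply Lemma 4 with $\vartheta=\varepsilon n/(4\lambda_j)$ and $u=p\varepsilon^2K/8\ge K^{1/8}/200$. A union bound gives the following with probability at least $19/20$:

**(N)** In each of these phases, the changes of $X_a/p$ and $Z$ since the phase began differ by at most $\varepsilon n$, for all registers and times.

Under (N), a shortlist entry for $i$ in a phase $j\ge2$ keeps a positive counter through $t_j$, because $3H>H+2+\varepsilon n$. Its rise at $t_j$ is at least $\Delta_j-\varepsilon_jn$.

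*Step 2: panels.* When a panel is drawn, consider how the scouts would evolve with no further rent, for up to $K$ further maturations within the phase. This evolution is independent of the panel.

Its set of mature registers changes fewer than $4K-1$ times. A levy can start only in the first round or in a round with such a change. For each such round, consider the sets of mature registers whose counters exceed a threshold. There are at most $N+1$ of them.

Call the panel *accurate* if it estimates the density of every one of these sets within $1/32$. By Hoeffding's inequality, it is inaccurate with probability at most $8K(N+1)e^{-K^{1/4}/512}$. Hence, with probability at least $19/20$, the first $\lceil17K^{1/4}\rceil$ panels of every phase are accurate.

On this event, and while $\Gamma<n$, each levy removes at least $(7/32-5/32)N=N/16$ mature scouts. Fewer than $K$ scouts mature in a phase, so at most $16K/N+1\le17K^{1/4}$ panels are drawn. We obtain:

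**(P)** At most $9N/32$ registers hold mature scouts at the start of a round. Each unit of rent is paid by at least $3N/32$ scouts. The panels of a phase together contain at most $N/8$ registers.

Let $\mathcal E$ be the event that (N) holds, these panels are accurate, and there is no success by $t^*$. It suffices to show $\mathbb P(\mathcal E)\le1/10$.

*Step 3: ladder rounds.* Work on $\mathcal E$, and evaluate $V_j,V'_j$ at $t_j$. Let $U_j$ be the number of units of rent in $(t_{j-1},t_j]$. By (P), $\sum_jU_j/p_j\le128n$. Also $\sum_j(V_j+V'_j)<n$. Define
$$\alpha_j=(\Delta_j-2\varepsilon_jn-U_j/p_j-V_j-V'_j)_+ .$$

Within phase $j$, let $Y$ be $X_0$ minus the number of units of rent so far. It never rises by more than 1 in a round. If $\alpha_j>0$, then (N) gives $Y(t_j)-Y(t_{j-1})\ge p(V_j+\alpha_j)$.

For each integer $1\le k\le p\alpha_j$, let $\tau-1$ be the last time in $[t_{j-1},t_j]$ with $Y\le Y(t_j)-pV_j-k$. Call $\tau$ a *ladder round*. It has ticket $(0,+)$, the bit of arm $i$ in it is one, and
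$$Y(t)>Y(\tau-1)\ \text{ on }[\tau,t_j],\qquad Y(t_j)-Y(\tau-1)=pV_j+k. \tag{8}$$

Give each ladder round of phase $j$ the weight $1/p_j$. For $j'\ge j$, let $\omega(\tau,j')$ be the total weight of the ladder rounds in $[\tau,t_{j'}]$. Then
$$\omega(\tau,j')\le k/p_j+\sum_{j<j''\le j'}\alpha_{j''}. \tag{9}$$

*Keep* $\tau$ if $\omega(\tau,j_*)\ge n$ and $\omega(\tau,j')\ge\varepsilon_{j'+1}n$ for all $j\le j'<j_*$. The discarded weight is at most $n+n\sum_j\varepsilon_j$. Rounding $p\alpha_j$ down loses at most $n\sum_j\varepsilon_j$. By (1), the kept weight is at least $A-131n$.

*Step 4: empty registers.* Call $(\tau,a)$ *usable* if $\mathcal E$ holds, $\tau$ is a kept round of some phase $j$, and $a\in\{1,\dots,N\}$ satisfies two conditions:

- it is empty at the start of round $\tau$;
- it belongs to no panel drawn in that phase by $t_j$.

By (P), each kept round has at least $N/2=1/(24p)$ registers that are outside the panels and hold no mature scout. We must subtract those holding young scouts.

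Every ladder round of phase $j$ belongs to the set
$$\mathcal T_j=\{\tau\in(t_{j-1},t_j]:\ X_0>X_0(\tau-1)\text{ on }[\tau,t_j],\ \ X_0(t_j)-X_0(\tau-1)\le p\Delta_j\}.$$
This set depends only on tickets and bits, and $|\mathcal T_j|\le p(\Delta_j)_+$.

Condition on tickets and bits, and fix $\tau$ and $a$. Young scouts pay no rent. So for each arm and each value $c\in\{1,\dots,\chi-1\}$, only one round could have installed a young scout of that arm that now has counter $c$ in $a$. It is the last round in which the walk of that arm and register stepped up from its current value minus $c$.

The mark of that round equals the arm with probability at most $1/n$. Thus $a$ holds a young scout with probability at most $k_j(\chi-1)/n\le1/\kappa$. Consequently
$$\sum_{\tau,a}\mathbb P\{(\tau,a)\text{ usable}\}\ge\mathbb P(\mathcal E)\frac{A-131n}{24}-\frac A{12\kappa}. \tag{10}$$

*Step 5: inserting a scout.* Fix $(\tau,a)$ with $\tau$ in phase $j$. Modify an outcome in which this pair is usable as follows. Exchange the labels 0 and $a$ on all tickets from round $\tau$ to the end of the phase, and set the mark of round $\tau$ to $i$. Let $\mathcal F_{\tau,a}$ be the set of resulting outcomes.

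The exchange preserves probability. The mark is independent of the other draws and equals $i$ with probability $1/n$. Hence
$$\mathbb P(\mathcal F_{\tau,a})\ge\mathbb P\{(\tau,a)\text{ usable}\}/n. \tag{11}$$

The modified run installs $i$ in register $a$ in round $\tau$. No panel contains $a$. Therefore all levies and all other registers agree with the original run through $t_j$, or until the modified run stops. By (8), the inserted scout survives, and its counter at $t_j$ is at least $pV_j+k$.

The original run did not stop. So if the modified run stops by $t_j$, the inserted scout has the unique largest counter at the stopping time. This case always occurs when $j=j_*$, since then $k/p\ge n$.

Otherwise the inserted scout joins the shortlist with credit at least $k/p_j$. An entry's register, rise and credit do not depend on younger entries. The older entries therefore behave exactly as in the original run.

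In each later phase $j'$, the older entries have rises at most $V'_{j'}$ at $t_{j'}$, while the new entry has rise at least $\Delta_{j'}-\varepsilon_{j'}n$. Its credit thus grows by at least $\alpha_{j'}$ when the phase ends. By (9) and the definition of kept rounds, it is not deleted. In the last phase it contributes at least $\alpha_{j_*}$ to $S$ at $t^*$, so the modified run stops by $t^*$.

If $j\ge2$, then $\alpha_j>0$ and Step 1 show that the shortlist had no entry for $i$ in phase $j$. The new entry is then the oldest entry for $i$.

Hence $\tau$ is the installation round of one of three objects determined by the modified outcome:

- the unique largest scout at the stopping time;
- the entry appended at the end of phase 1;
- the oldest entry for $i$ at the stopping time.

The ticket of round $\tau$ determines $a$. Each outcome therefore lies in at most three of the sets $\mathcal F_{\tau,a}$. With (10), (11) and $A\ge1000n$, this gives
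$$\mathbb P(\mathcal E)\le\frac{72n+2A/\kappa}{A-131n}\le\frac{72}{869}+\frac3\kappa\le\frac1{10},$$
which proves Lemma 2.

### C. Proof of Lemma 3

If $\nu>T$, any routine that never halts will do. Assume $\nu\le T$.

*Step 1: the sampler.* Let $\delta=1/200$ and $u_0=C\ell$ for a large absolute constant $C$. Put $L=2u_0/\delta^2$, $\lambda_*=mL/\delta$ and $Q_0=4(\nu^2+\lambda_*)=O(\nu^2)$.

The sampler keeps estimates $\hat G_i$, initially zero, and sets
$$\rho_t=\frac L{\max_i\hat G_i(t-1)+\lambda_*}\le\frac\delta m .$$
With probability $m\rho_t$ it takes the round. It then plays a uniform arm and adds the bit divided by $\rho_t$ to that arm's estimate. The routine halts once $\sum_i\hat G_i\ge Q_0$.

Each hit on $i$ multiplies $\hat G_i+\lambda_*$ by at least $1+1/L$, so there are $O(\ell^2)$ such hits. The expected gain of arm $i$ in the sampler's rounds is $m$ times the expected number of these hits, which is $O(m\ell^2)$.

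*Step 2: the layers.* There are stages $r=r_*,\dots,0$, in this order, with $r_*=\lceil\log_2T\rceil$. Stage $r$ has $D_r=250000(r+1)$ layers, with parameters
$$f_r=\frac{8^{-r-1}}{D_r},\qquad\kappa_r=(C_1D_r)^{16},\qquad n_r=\frac{C_2(2^{-r}\nu+m\ell^{17})}{D_r}.$$
Here $C_1=\max\{57,\kappa_0\}$, and $C_2$ is a sufficiently large absolute constant.

All layers run concurrently. A round not taken by the sampler is assigned to any given layer of stage $r$ with probability $f_r$. An unassigned round is played from the last layer's distribution.

Each layer runs Algorithm 1 on the gains that equal $g_t$ in its own rounds and zero elsewhere. Its baseline is the distribution of the preceding layer, and the first baseline is uniform. Tildes denote cumulative quantities for this thinned sequence.

Consider a layer with parameters $(f,\kappa,n)$. Estimate its baseline by
$$\hat B(t)=\sum_{t'\le t}\langle q_{t'},\hat G(t')-\hat G(t'-1)\rangle .$$
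Put $\hat\Lambda=f\max\{\hat B,\max_i\hat G_i\}$. The phase $j(t)$ is the least $j$ with $\lambda_j\ge4\hat\Lambda(t-1)$. In phase 0 all arms are awake. In phase $j\ge1$, the awake arms are those with $f\hat G_i(t-1)\ge\lambda_j/16$. If a step of Algorithm 1 is ever infeasible, the layer follows its baseline.

No layer influences the sampler or an earlier layer. Given the sampler, the assignments and the earlier layers, a layer therefore faces fixed gains, a fixed baseline and a fixed schedule.

*Step 3: the schedules are valid.* Let $X$ be the cumulative gain of an arm or a baseline, or the cumulative mass. Let $\hat X$ be its estimate.

For each of $O(\ell)$ powers of two $\beta$, apply Lemma 4 with $\vartheta=\delta/\beta$ to the rounds with $1/\rho_t\le\beta$. For arms and baselines, also apply it with $\vartheta=\delta$ to the thinned increments. Taking $u=u_0$, we obtain an event $\mathcal G$ of probability at least $1-e^{-2\ell}$ on which, at all times,
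$$|\hat X-X|\le\delta X+\delta(\max_i\hat G_i+\lambda_*),\qquad|\tilde X-fX|\le2\delta fX+u_0/\delta. \tag{12}$$

The first inequality implies $\max_i\hat G_i+\lambda_*\le2(\max_iG_i+\lambda_*)$. Applied to the mass, it shows that the mass is at least $\nu^2$ at halting, which proves (b). It also shows that the mass never exceeds $3Q_0$.

For arms and baselines, (12) gives
$$|f\hat X-\tilde X|\le10\delta\tilde\Lambda+O(m\ell)\le(\tilde\Lambda+n)/20 .$$
We check the three schedule conditions.

- For (S1), $\tilde\Lambda(t)\le\frac{20}{19}(\lambda_j/4+n/20)+1\le\lambda_j$.
- For (S2), let $j\ge1$ and $\tilde G_i(t)\ge\tilde\Lambda(t)-2H$. Then $f\hat G_i(t-1)\ge0.9\hat\Lambda(t-1)-3H\ge\lambda_j/16$, since $\hat\Lambda(t-1)>\lambda_j/8$.
- For (S3), geometric summation gives $\sum_jk_j\lambda_j\le(m+1)\lambda_0+48fQ_0$. This is at most $n^2/\kappa$ for large $C_2$, because $D_r=O(\ell)$ and $D_r^{17}=O(2^r)$.

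*Step 4: one layer.* Fix arm $i$. Let $R$ and $R'$ be the maxima over time of the cumulative regrets against $i$ of a layer's baseline and of the layer itself. Both are computed with the original gains, over the rounds not taken by the sampler. Put
$$\mu_r=n_r/f_r=8C_2(4^r\nu+8^rm\ell^{17}).$$

Say that the layer *wins* unless its schedule is valid, the round $t^*$ of Lemma 2 exists, and it has not succeeded by $t^*$. Given the sampler, the assignments and the earlier layers, it wins with probability at least $3/4$.

Before $t^*$, the thinned regret of the baseline is below $H$. From $t^*$ on, a winning layer has the profit stated in Lemma 1.

We transfer this to the original gains by Lemma 4 with $\vartheta=\kappa^{1/8}/n$. On $\mathcal G$, each of the two thinned regret processes stays within $(1+u)n\kappa^{-1/8}$ of $f$ times its original, except with probability $2e^{-u}$. Therefore, on $\mathcal G$,
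$$R'\le\max\Big\{1000\mu_r,\ R-\frac{\mu_r}{16}\mathbf 1\{\text{win}\}\Big\}+\xi, \tag{13}$$
where $\xi\ge0$ satisfies
$$\mathbb P\big(\mathcal G\cap\{\xi>\mu_r(52\kappa^{-1/16}+5u\kappa^{-1/8})\}\big)\le7e^{-u}.$$
Integrating from $u=\kappa^{1/16}=C_1D_r$ gives
$$\mathbb E\big[\mathbf 1_{\mathcal G}(\xi-\mu_r/D_r)_+\big]\le\mu_re^{-D_r}. \tag{14}$$

*Step 5: all layers.* Let $E_r$ be the amount by which $R'$ for the last layer of stage $r$ exceeds $1001\mu_r$, or zero if it does not. Set $E_{r_*+1}=0$, which is valid because the first baseline has regret at most $T$.

Since $\mu_{r+1}\le8\mu_r$, stage $r$ starts with $R\le8008\mu_r+E_{r+1}$. By the Azuma–Hoeffding inequality, at least $D_r/2>16\cdot7008$ of its layers win, except with probability $e^{-D_r/8}$. Iterating (13) and using (14) yields
$$\mathbb E[\mathbf 1_{\mathcal G}E_r]\le\mathbb E[\mathbf 1_{\mathcal G}E_{r+1}]+\mu_r\big(D_re^{-D_r}+8008e^{-D_r/8}\big).$$
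The last terms sum to $O(\nu)$. Thus every layer of stage $r$ has $\mathbb E[\mathbf 1_{\mathcal G}R']=O(\mu_r)$.

Take $x_t$ to be the routine's distribution after the sampler has decided whether to take the round. Outside the sampler's rounds, it is a fixed mixture of the layers. Its expected maximum regret is therefore at most
$$O(m\ell^2)+\sum_{r=0}^{r_*}8^{-r-1}O(\mu_r)+O(\mu_0)+Te^{-2\ell}=O(\nu+m\ell^{18})=O(\nu).$$
This proves (a).

### D. Proof of Theorem 2

*(a)* In each round, request $s$ distinct mappings chosen uniformly from the first $2\gamma$. Every policy earns at most $sT/2$ in expectation.

Split these mappings into $\gamma$ pairs. Storing the more requested member of each pair earns $sT/2+\frac12\sum|W|$, where $W$ is the difference of the counts within a pair.

Each $W$ is a sum of independent symmetric variables in $\{-1,0,1\}$, and has variance $\mu\ge sT/(2\gamma)\ge1$. Hence $\mathbb EW^4\le3\mu^2+\mu\le4\mu^2$. By Hölder's inequality,
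$$\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}\ge\sqrt\mu/2 .$$
The average regret is at least $\gamma\sqrt\mu/4\ge\sqrt{\gamma sT}/6$.

*(b)* Let $m=M-\gamma+1$. Under $\mathbb P_0$, rounds are independent. Each of $\gamma-1$ *heavy* mappings is the requested one with probability $1/(2(\gamma-1))$, and each of the $m$ *light* mappings with probability $1/(8m)$. Otherwise there is no request.

Under $\mathbb P_j$, probability $\Delta=\frac18\sqrt{m/T}\le1/(8m)$ is moved from the empty request to light mapping $j$.

Call a round *normal* if all heavy mappings are cached. Any other round has expected regret at least $1/(4\gamma)\ge\Delta$ under each of these laws. We may assume that the worst-case regret is at most $\sqrt{mT}$. Then $\mathbb P_0$ expects at most $4\gamma\sqrt{mT}$ abnormal rounds.

A round that caches $j$ contributes at most $6\Delta^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ for the observed history if it is normal, and at most $32m\Delta^2$ otherwise. A normal round caches at most one light mapping. Averaging over $j$, the divergence is at most
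$$\Delta^2\big(6T/m+128\gamma^2\sqrt{mT}\big)\le1/8 .$$

By Pinsker's inequality, the expected fraction of rounds that are normal and cache $j$ under $\mathbb P_j$ is, on average over $j$, at most $1/m+1/4\le7/12$. Every other round costs at least $\Delta$. The regret is therefore at least $5\Delta T/12\ge\sqrt{MT}/30$.
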